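# On the stability radius of partial indices in matrix Wiener–Hopf factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest relative perturbation, in the uniform norm, that cannot change the partial indices of an invertible Hölder matrix function on the unit circle. For all 2×2 functions we find this radius exactly: it is the smallest singular value of a Toeplitz operator, maximized over one complex parameter when the total index is odd. For N×N functions with equal partial indices we bound the radius from above and from below by powers of an averaged condition number of a factor. The constants depend only on N. As a consequence we obtain two-sided a priori estimates for the factors of a matrix polynomial with equal partial indices.

*Keywords:* Wiener–Hopf factorization, partial indices, stability radius, Toeplitz operators

*MSC 2020:* 47A68, 47B35, 15A23

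## 1. Introduction

Problems of diffraction, elasticity and integrable systems lead to the Wiener–Hopf factorization
$$A(t)=A_-(t)\,\mathrm{diag}(t^{\varkappa_1},\dots,t^{\varkappa_N})\,A_+(t),\qquad |t|=1,$$
of a matrix function (see [7, 13, 14]). In computations $A$ is replaced by an approximation, which must have the same partial indices $\varkappa_j$. By the theorem of Gohberg, Krein and Bojarski [4, 11], the indices survive all sufficiently small perturbations if and only if $\max\varkappa_j-\min\varkappa_j\le1$. The theorem does not say how small the perturbations must be.

In the scalar case every relative perturbation of size less than 1 preserves the index, and the difficulty lies in the size of the factors. Adukov [1] used Boyd's inequality [6] to obtain guaranteed error bounds for scalar polynomials, as the first step of a programme for matrix functions.

In the matrix case, sufficient conditions for stability are given in [14, 17], and the Daniele–Khrapkov class is treated in [12]. The work closest to ours is that of Adukova, Adukov and Mishuris [3]. They use a Neumann series to show that a stable 2×2 function keeps its indices in a ball of radius comparable to $(\|A_+^{-1}\|\,\|A_-^{-1}\|)^{-1}$ in the Wiener norm. This is a lower bound for the radius, and we know of no earlier general converse. The direct converse is false, since the Neumann bound can be exponentially smaller than the true radius (Example 6.2).

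Let $r(A)$ be the largest $r\le1$ such that $(I+\Delta)A$ has the indices of $A$ for all continuous $\Delta$ with $\|\Delta\|_\infty<r$. For invertible Hölder functions $A$ we prove the following.

1. For $N=2$ and any indices, $r(A)$ is given by an exact formula (Theorem 4.1). If the indices are equal, it reads
$$r(A)=\|BPB^{-1}\|^{-1},\qquad B=A_-/\sqrt{\det A_-},$$
where $P$ is the Riesz projection in $L^2$.

2. For any $N$ and equal indices,
$$\frac1{1280\,N^2Q^3}\le r(A)\le CN^{3/2}\,\frac{\log 2Q}{\sqrt Q}$$
(Theorem 5.1). Here $C$ is an absolute constant and $Q$ is the supremum of the Poisson averages of the condition number of $A_-(s)A_-(t)^{-1}$. The exponent $1/2$ on the right is best possible.

3. For a matrix polynomial with equal indices, the size of the factors is bounded on both sides in terms of $r$ and the scalar factorization of the determinant (Theorem 5.2). This is a matrix counterpart of the inequality on which [1] rests.

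For $N\ge3$ and unequal stable indices we treat only the normalized factorization of [2] (Remark 5.1).

These results follow the principle, discussed by Demmel [8], that a condition number measures the distance to the nearest ill-posed problem. The scalar multipliers used below are Doyle's scalings for the structured singular value [10]. Treil [18] showed that for general matrices the scaled bound is not within any constant factor of that value. Here it is exact for $N=2$, and for larger $N$ and equal indices it is correct up to a power, though not always exact.

The number $Q$ is a version of the matrix $A_2$ characteristic of Treil and Volberg [19] that ignores scalar factors. Section 4 uses the idea behind Takagi's factorization of symmetric matrices. Section 5 applies the growth argument of Borel and Schottky to Widom's determinant [21], and uses a continuous-time form [9] of convex body domination [16].

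Section 2 fixes the notation, and Section 3 contains three lemmas. Section 4 treats $N=2$, and Section 5 treats arbitrary $N$ and matrix polynomials. Section 6 discusses computation and gives examples.

## 2. Preliminaries

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, $m$ the normalized arc length, and $\omega_z$ the harmonic measure at $z\in\mathbb D$. We write $|x|$ for the Euclidean norm of a vector and for the Hilbert–Schmidt norm of a matrix. The spectral norm is $\|M\|$, and $k(M)=\|M\|\,\|M^{-1}\|$. The letter $C$ denotes absolute constants, and $C_N$ constants that depend only on $N$.

Let $P$ be the orthogonal projection of $L^2(\mathbb T;\mathbb C^N)=H^2\oplus H^2_-$ onto $H^2$. Put
$$T(A)=PA|_{H^2},\qquad \gamma(A)=\inf\{\|T(A)x\|: x\in H^2,\ \|x\|=1\}.$$

Throughout, $A$ is an invertible Hölder $N\times N$ function on $\mathbb T$, $N\ge2$, and $\varkappa=\sum\varkappa_j$ is the winding number of $\det A$. A *plus (minus) factor* is a Hölder function that extends holomorphically, together with its inverse, to $|z|<1$ (to $|z|>1$, including $\infty$). We call $A$ *canonical* if all its indices vanish.

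We use the following standard facts [5, 7, 14].

* $T(A)$ is Fredholm of index $-\varkappa$, and $\dim\ker T(t^{-q}A)=\sum_j\max(q-\varkappa_j,0)$. This formula also defines the indices of a continuous invertible function.
* $T(G_-AG_+)=T(G_-)T(A)T(G_+)$ for minus and plus factors $G_\mp$.
* The factors of a canonical function, normalized at one point, depend holomorphically on the function in a Hölder algebra.
* Spectral factorization of $A^*A$ gives $A=UF_+$ with $U$ unitary-valued and $F_+$ a plus factor. We call $U$ the *unitary part* of $A$. It is unique up to a constant unitary right factor.

Thus $r(A)=r(U)=r(aA)$ for every nonvanishing scalar Hölder function $a$. In particular, we may shift all indices by the same integer. The radius for absolute perturbations $A+\Delta$ lies between $r(A)/\|A^{-1}\|_\infty$ and $r(A)\|A\|_\infty$.

If $\varkappa\in\{0,1\}$, the only stable set of indices is the one without negative members. Hence
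$$r(A)=\inf\{\|\Delta\|_\infty:\ \Delta\text{ continuous},\ \ker T((I+\Delta)A)\ne0\}.\tag{2.1}$$
For unitary $A$ this is the distance to a fixed set of symbols, so it is 1-Lipschitz in $A$.

**Definition 2.1.** For $\varkappa\in\{0,1\}$ put
$$\Gamma(A)=\sup\{\gamma(e^{i\varphi}U):\ \varphi\text{ real and Hölder}\}.$$
For canonical $A$ put
$$Q(A)=\sup_{z\in\mathbb D}\iint k\big(A_-(s)A_-(t)^{-1}\big)\,d\omega_z(s)\,d\omega_z(t).$$

The number $Q(A)$ does not depend on the normalization of $A_-$. It is unchanged when $A$ is multiplied by a scalar function of index zero, or on the right by a plus factor.

Let $\phi$ be an automorphism of $\mathbb D$. The unitary operator $f\mapsto\sqrt{\phi'}\,f\circ\phi$ commutes with $P$. Therefore the indices and the numbers $r,\gamma,\Gamma,Q$ are invariant under $A\mapsto A\circ\phi$.

**Proposition 2.1.** *If $\varkappa\in\{0,1\}$, then $\Gamma(A)\le r(A)$.*

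*Proof.* If $\|\Delta\|_\infty<\gamma(e^{i\varphi}U)$, then $T((I+\Delta)e^{i\varphi}U)$ is injective. Use (2.1) and $r(e^{i\varphi}U)=r(A)$. □

**Proposition 2.2.** *Let $A$ be canonical and $\Pi=A_-PA_-^{-1}$. Then*
$$\Pi=AT(A)^{-1}P,\qquad \|\Pi\|=1/\gamma(U),\qquad Q(A)\le4N\|\Pi\|^2 .$$

*Proof.* The first identity follows from $T(A)^{-1}P=A_+^{-1}PA_-^{-1}$. Applied to $U$, which has the same minus factor, it gives the second.

The operator $\Pi-t\Pi t^{-1}$ has integral kernel $A_-(s)A_-(t)^{-1}$, rank $N$ and norm at most $2\|\Pi\|$. Hence
$$\iint|A_-(s)A_-(t)^{-1}|^2\,dm(s)\,dm(t)\le4N\|\Pi\|^2 .$$
Now use $2k(M)\le|M|^2+|M^{-1}|^2$ and Möbius invariance. □

## 3. Basic tools

The first lemma turns a bound for $\Gamma$ into a pointwise inequality.

**Lemma 3.1.** *If $\sigma>\Gamma(A)$, there are $N\times l$ trigonometric polynomials $X$ and $W$, for some $l$, with columns in $H^2$ and $H^2_-$ respectively, such that $|UX-W|<\sigma|X|$ everywhere on $\mathbb T$.*

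*Proof.* The functions $\sigma^2|X|^2-|UX-W|^2$, with $l$ arbitrary, form a convex cone in the real space $C(\mathbb T)$. Suppose that it contains no strictly positive function. By the Hahn–Banach theorem there is a probability measure $\mu$ such that
$$\sigma\|x\|_{L^2(\mu)}\le\|Ux-w\|_{L^2(\mu)}$$
for all trigonometric polynomials $x\in H^2$, $w\in H^2_-$. The support of $\mu$ is all of $\mathbb T$, because such $w$ are dense in the continuous functions on any proper closed subset.

Fix $\varepsilon>0$. Since $U$ is uniformly continuous, the inequality holds with $\sigma-\varepsilon$ for all small rotations of $\mu$. Averaging these rotations against a smooth bump, we get it for a smooth positive weight. Write this weight as $|h|^2$, where $h$ is a scalar plus factor. Then
$$(\sigma-\varepsilon)\|hx\|\le\|(\bar h/h)U(hx)-\bar hw\| .$$
Hence $\Gamma(A)\ge\gamma((\bar h/h)U)\ge\sigma-\varepsilon$, which is false for small $\varepsilon$. □

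**Lemma 3.2.** *Let $V$ be unitary-valued and real-analytic, with $0<\sigma=\gamma(V)<1$. Put $c=\sqrt{1-\sigma^2}$. Then $\sigma^2$ is an isolated eigenvalue of $T(V)^*T(V)$ with a finite-dimensional eigenspace $\mathcal E$. For $x\in\mathcal E$ there are $y\in H^2$ and $u,w\in H^2_-$, linear in $x$, such that*
$$Vx=cw+\sigma y,\qquad Vu=cy-\sigma w,\qquad V^*y=\sigma x+cu.\tag{3.1}$$
*The four functions are real-analytic and have equal $L^2$ norms.*

*Proof.* We have $T(V)^*T(V)=I-H^*H$, where the Hankel operator $H=(I-P)V|_{H^2}$ is compact. This gives the first claim.

Put $y=T(V)x/\sigma$ and $w=Hx/c$. Since $PV^*y=\sigma x$, the third equation defines $u\in H^2_-$. The second equation follows from the other two, and the equality of norms is immediate. The Fourier coefficients of $x=c^{-1}PV^*w$ decay exponentially because those of $V$ do. So $x$, and hence $y,w,u$, are real-analytic. □

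For $N=2$ define antilinear operators
$$R_jf=t^{j-1}J\bar f,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
They satisfy $R_j^2=-I$, and at each point of $\mathbb T$
$$|R_jf|=|f|,\qquad\langle f,R_jg\rangle=-\langle g,R_jf\rangle .\tag{3.2}$$
A unitary 2×2 matrix satisfies $VJ=(\det V)J\bar V$. Therefore
$$VR_j=R_{j+\varkappa}V\qquad\text{if }\det V=t^\varkappa.\tag{3.3}$$

**Lemma 3.3.** *In Lemma 3.2 let $N=2$ and $\det V=t^\varkappa$, $\varkappa\in\{0,1\}$. Suppose that $R_ju\in H^2$ and $R_{j+\varkappa}y\in H^2_-$ for some nonzero $x\in\mathcal E$ and some $j$. Then $r(V)\le\sigma$.*

*Proof.* Choose $\beta=\pm1$ so that $\tilde x=x+\beta R_ju\neq0$. Put $\tilde w=w+\beta R_{j+\varkappa}y$ and $\tilde y=-\beta R_{j+\varkappa}\tilde w$. Then $\tilde x\in H^2$ and $\tilde w\in H^2_-$. By (3.1) and (3.3),
$$V\tilde x=c\tilde w+\sigma\tilde y .$$
By (3.2) the vectors $\tilde w(t)$ and $\tilde y(t)$ are orthogonal and of equal length. Hence $|\tilde y|=|\tilde x|$ at every point.

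The function $\Delta=-\sigma\tilde y\,(V\tilde x)^*/|\tilde x|^2$ therefore has norm $\sigma$. Its entries are bounded quotients of real-analytic functions, so they extend continuously over the zeros of $\tilde x$. Since $(I+\Delta)V\tilde x=c\tilde w\in H^2_-$, the claim follows from (2.1). □

## 4. The stability radius of 2×2 matrix functions

After multiplication by a power of $t$, every 2×2 function has total index 0 or 1. For $|a|\le1$ put
$$s_a(t)=\frac{1-a\bar t}{|1-a\bar t|}.$$

**Theorem 4.1.** *Let $A$ be an invertible Hölder 2×2 function with $\varkappa\in\{0,1\}$. Let $U$ be its unitary part, and put $V=U/\sqrt{t^{-\varkappa}\det U}$. Then*
$$r(A)=\Gamma(A)=\begin{cases}\gamma(V),&\varkappa=0,\\[2pt] \displaystyle\max_{a\in\mathbb D}\gamma(s_aV),&\varkappa=1.\end{cases}\tag{4.1}$$
*If $A$ is canonical, then $r(A)=\|BPB^{-1}\|^{-1}$ with $B=A_-/\sqrt{\det A_-}$.*

*Proof.* Let $\sigma$ be the right side of (4.1), read at first as a supremum.

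*Step 1: the supremum is attained.* We may assume $\sigma>0$. Bounded almost everywhere convergence of symbols implies strong convergence of Toeplitz operators. So $\gamma$ is upper semicontinuous under such convergence. If a maximizing sequence tended to $\zeta\in\mathbb T$, we would have $\gamma(s_\zeta V)\ge\sigma$.

The one-sided limits of $s_\zeta V$ at $\zeta$ are $\pm iV(\zeta)$. Compose this function with automorphisms that fix $\pm\zeta$ and contract $\mathbb T\setminus\{-\zeta\}$ to $\zeta$. In the limit we get $\gamma(\chi)\ge\sigma$, where $\chi=\pm1$ on two half-circles. This is impossible, since by the Hartman–Wintner theorem [5] the self-adjoint operator $T(\chi)$ has spectrum $[-1,1]$.

*Step 2: reductions.* By Proposition 2.1, $\sigma\le\Gamma(A)\le r(A)=r(V)$. It remains to prove $r(V)\le\sigma$.

Both sides are 1-Lipschitz in $V$. Moreover, $V$ is a uniform limit of real-analytic unitary functions with determinant $t^\varkappa$: take the polar parts of approximating trigonometric polynomials and normalize their determinants. So let $V$ be real-analytic.

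The case $\sigma=1$ is trivial. If $\sigma=0$, the Fredholm operator $T(V)$ has a kernel and $r(V)=0$. Assume $0<\sigma<1$.

*Step 3: $\varkappa=0$.* The operator $R_0$ interchanges $H^2$ and $H^2_-$. So Lemma 3.3 applies with $j=0$.

*Step 4: $\varkappa=1$.* We have $\det(s_aV)=(t-a)/(1-\bar at)$. Up to constant factors, the functions $s_aV$, $a\in\mathbb D$, are exactly the continuous scalar multiples of $V$ whose determinants are automorphisms of $\mathbb D$. Replace $V$ by the maximizing multiple and make a Möbius change of variable. Then $\det V=t$ and the maximum is attained at $a=0$.

Near $a=0$ we have $s_a=1+e+O(|a|^2)$, where $e=(\bar at-a\bar t)/2$ is purely imaginary. Denote Fourier coefficients by subscripts. For $x\in\mathcal E$, the first variation of $\|T(s_aV)x\|^2$ is, by (3.1),
$$2\sigma\,\mathrm{Re}\langle eVx,y\rangle=2\sigma c\,\mathrm{Re}\langle ex,u\rangle=-\sigma c\,\mathrm{Re}\big(a\langle x_0,u_{-1}\rangle\big).$$
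By the Toeplitz–Hausdorff theorem, the values of $\langle x_0,u_{-1}\rangle$ on the unit sphere of $\mathcal E$ form a compact convex set. If this set missed 0, the first variation would be positive definite on $\mathcal E$ for some direction $a$. The lowest eigenvalue of $T(s_aV)^*T(s_aV)$ would then increase in that direction, contrary to maximality. Hence there is a unit vector $x\in\mathcal E$ with $x_0\perp u_{-1}$.

If $u_{-1}=0$, Lemma 3.3 applies with $j=-1$.

Otherwise the vector $(R_0u)_0=J\overline{u_{-1}}$ spans the orthogonal complement of $u_{-1}$ in $\mathbb C^2$. So $\xi=x+\beta R_0u$ belongs to $tH^2$ for some $\beta\in\mathbb C$. By (3.1) and (3.3),
$$V\xi=c(w+\beta R_1y)+\sigma\eta,\qquad \eta=y-\beta R_1w .$$
Here $w+\beta R_1y\in tH^2_-$, $\eta\in H^2$ and $\eta_0=y_0$. By (3.2),
$$\langle x,R_0u\rangle=\langle cw+\sigma y,\ cR_1y-\sigma R_1w\rangle=-\langle y,R_1w\rangle .$$
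Since $x,y,u,w$ have equal norms, it follows that $\|\xi\|=\|\eta\|$. Consequently
$$\sigma^2\|\xi\|^2\le\|T(V)(\bar t\xi)\|^2=\sigma^2\big(\|\xi\|^2-|y_0|^2\big).$$
Thus $y_0=0$, and Lemma 3.3 applies with $j=0$. This proves (4.1).

If $A$ is canonical, then $B$ is a minus factor of $V$, and the last claim follows from Proposition 2.2. □

## 5. Two-sided estimates for matrix functions of any order

The equality $r=\Gamma$ fails for $N\ge3$ (Example 6.3). The following estimates hold instead. They cover all functions with equal indices, since such a function is canonical up to a power of $t$.

**Theorem 5.1.** *Let $A$ be a canonical Hölder $N\times N$ function and $Q=Q(A)$. Then*
$$\frac1{1280\,N^2Q^3}\le\Gamma(A)\le r(A)\le CN^{3/2}\,\frac{\log2Q}{\sqrt Q}.\tag{5.1}$$

The middle inequality is Proposition 2.1. We prove the other two in turn.

### 5.1. The upper bound

Call a smooth matrix function $Y$ on $\mathbb T$ *admissible* if $\operatorname{tr}Y=0$.

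**Lemma 5.1.** *Let $0<\rho\le1$. Suppose that $e^YA$ is canonical and $Q(e^YA)\le L$ for all admissible $Y$ with $\|Y\|_\infty\le\rho$. Then*
$$Q(A)\le CN^3\rho^{-2}\log^2 2L .$$

*Proof.* Put $b=\log2L$ and $B=A_-(\det A_-)^{-1/N}$. The hypothesis also holds for $B$. Let $E_1$ and $E_2$ be the closed quarter-circles centred at $1$ and $-1$. In the coordinate $\xi=(1-z)/(1+z)$ they lie in $|\xi|<1/2$ and $|\xi|>2$ respectively.

*Step 1: comparison of factors.* Let $\|Y\|_\infty\le\rho$, and factor $e^YB=B_Y^-B_Y^+$. Both factors have constant determinant. Normalize $B_Y^-$ to equal $I$ at a point of $\mathbb T$ chosen so that $\int k(B_Y^-)\,dm\le L$. Normalize $B$ in the same way. A matrix $M$ of determinant 1 satisfies $1\le\|M^{\pm1}\|\le k(M)$. Hence $\int\log\|(B_Y^-)^{\pm1}\|\,dm\le\log L$, and likewise for $B$.

Define
$$\Psi_Y=B^{-1}B_Y^-\quad(|z|>1),\qquad \Psi_Y=(B_Y^+)^{-1}\quad(|z|<1).$$
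The inner boundary value is $B^{-1}e^{-Y}B_Y^-$. Therefore
$$\Psi_Y^{\rm out}=e^{\tilde Y}\Psi_Y^{\rm in},\qquad\tilde Y=B^{-1}YB.\tag{5.2}$$
So $\Psi_Y$ is holomorphic, with determinant 1, off the support of $Y$.

The functions $\log\|\Psi_Y^{\pm1}\|$ are nonnegative and subharmonic there. Their means over all circles $|z|=\mathrm{const}$ are at most $2\log L+1\le2b$. So their integrals over the Riemann sphere are at most $Cb$. The mean value inequality now gives
$$\|\Psi_Y^{\pm1}\|\le e^{Cb}\tag{5.3}$$
on $|\xi|\ge1/2$ if $Y$ is supported in $E_1$, and on $|\xi|\le2$ if $Y$ is supported in $E_2$.

Multiply $\Psi_Y$ on the right by a constant so that it equals $I$ at $\xi=\infty$ in the first case and at $\xi=0$ in the second. Then (5.3) persists, and $\Psi_Y$ depends holomorphically on $Y$.

*Step 2: a determinant without zeros.* Let $Y_i$ be admissible and supported in $E_i$, with $\|Y_i\|_\infty\le1$. For $|\lambda|<\rho$ put
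$$G_-=\Psi_{\lambda Y_1},\qquad G_+=\Psi_{\lambda Y_2}^{-1},\qquad\Psi=\Psi_{\lambda(Y_1+Y_2)} .$$
In this step $P$, $T$ and Fourier coefficients refer to the circle $|\xi|=1$.

By (5.2), $G_+\Psi$ is holomorphic off $E_1$, and $\Psi^{-1}G_-$ is holomorphic off $E_2$. Thus $G_+G_-=(G_+\Psi)(\Psi^{-1}G_-)$ is a canonical factorization, and $T(G_+G_-)$ is invertible. So is
$$T(G_+)^{-1}T(G_+G_-)T(G_-)^{-1}=I+K_\lambda,\qquad K_\lambda=T(G_+^{-1})\,PG_+(I-P)G_-\,T(G_-^{-1}).$$

By (5.3), the coefficient of $\xi^{-n}$ in $G_-$ has norm at most $e^{Cb}2^{-n}$. Truncating $G_-$, we see that $K_\lambda$ is within $e^{Cb}2^{-n}$ of an operator of rank at most $Nn$. Hence $d(\lambda)=\det(I+K_\lambda)$ is holomorphic, has no zeros, and satisfies
$$\log|d(\lambda)|\le N\sum_{n\ge0}\log(1+e^{Cb}2^{-n})\le CNb^2 .$$

Let dots denote derivatives at $\lambda=0$. Then $\log d(\lambda)=d_2\lambda^2+O(\lambda^3)$, where
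$$d_2=\operatorname{tr}\big(P\dot G_+(I-P)\dot G_-P\big)=\frac1{2\pi i}\oint_{|\xi|=1}\operatorname{tr}(\dot G_-\,d\dot G_+).$$
The Borel–Carathéodory inequality gives $|d_2|\le CNb^2\rho^{-2}$.

By (5.2), up to signs and additive constants, $\dot G_-$ and $\dot G_+$ are the Cauchy integrals of $\tilde Y_1$ and $\tilde Y_2$. Shrinking the contour to $E_1$, we obtain
$$\left|\int_{E_1}\!\int_{E_2}\frac{\operatorname{tr}\big(\tilde Y_1(s)\tilde Y_2(t)\big)}{(s-t)^2}\,dt\,ds\right|=4\pi^2|d_2|\le CNb^2\rho^{-2}.$$
This bound also holds when $Y_1$ and $Y_2$ are multiplied by monomials. Since $(s-t)^2/(st)=s/t-2+t/s$, it follows that
$$\left|\operatorname{tr}\Big(\int\tilde Y_1\,dm\int\tilde Y_2\,dm\Big)\right|\le\Lambda:=CNb^2\rho^{-2}.\tag{5.4}$$

*Step 3: the estimate on two arcs.* On traceless matrices define the norms $\|M\|_i=\int_{E_i}|BMB^{-1}|\,dm$. Then $\|M\|_i$ is the supremum of $|\operatorname{tr}(M\int\tilde Y_i\,dm)|$ over admissible $Y_i$ supported in $E_i$ with $|Y_i|\le1$. So (5.4) gives $\|\int\tilde Y_2\,dm\|_1\le\Lambda$.

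Take an Auerbach basis $M_\alpha$ for $\|\cdot\|_1$, with coordinate functionals $\operatorname{tr}(M'_\alpha\,\cdot)$, where $\operatorname{tr}M'_\alpha=0$. Both the basis and the functionals have norm 1. Hence $\|M_\alpha'\|_2\le\Lambda$.

For $F=B(s)B(t)^{-1}$ and traceless $M$,
$$FMF^{-1}=\sum_\alpha\operatorname{tr}\big(B(t)M'_\alpha B(t)^{-1}M\big)\,B(s)M_\alpha B(s)^{-1}.$$
Choose $M=v_1v_N^*$, where $v_1,v_N$ are orthonormal right singular vectors of $F$ for its largest and smallest singular values. Then $|M|=1$ and $|FMF^{-1}|=k(F)$. Therefore
$$k(F)\le\sum_\alpha|B(t)M'_\alpha B(t)^{-1}|\,|B(s)M_\alpha B(s)^{-1}|.$$
Integrating, and using $|s-t|\ge1$, we get
$$\iint_{E_1\times E_2}k\big(B(s)B(t)^{-1}\big)\,\frac{dm(s)\,dm(t)}{|s-t|^2}\le N^2\Lambda.\tag{5.5}$$

*Step 4: summation.* The hypothesis of the lemma and the measure in (5.5) are Möbius invariant. So (5.5) holds for all Möbius images of the pair $(E_1,E_2)$.

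Consider two arcs of length $h$ whose midpoints are at angular distance $\theta\in[2h,\pi]$. The cross-ratio $\sin^2(h/2)/\sin^2(\theta/2)$ of their endpoints is at most $1/2$, which is its value for $(E_1,E_2)$. So the arcs can be enlarged to a Möbius image of $(E_1,E_2)$.

Up to a null set, $\mathbb T^2$ is the disjoint union of the maximal products of two non-touching dyadic arcs of equal length $h$. On such a square $|s-t|\le4h$. Its contribution to $\iint k(B(s)B(t)^{-1})\,dm\,dm$ is thus at most $16h^2N^2\Lambda$. Since $\sum h^2=4\pi^2$, the whole integral is at most $CN^2\Lambda$. Möbius invariance gives the same bound for every $\omega_z$. □

*Proof of the upper bound in (5.1).* Let $r=r(A)$ and $\rho_n=2^{-n}r/8$. Starting from $A_0=A$, choose admissible $Y_n$ for as long as possible so that
$$\|Y_n\|_\infty\le\rho_n,\qquad A_{n+1}=e^{Y_n}A_n,\qquad Q(A_{n+1})\ge16^{n+1}Q .$$
Every function $e^YA_n$ with $\|Y\|_\infty\le\rho_n$ has the form $(I+\Delta)A$ with $\|\Delta\|_\infty\le e^{r/4}-1<r$. So it is canonical.

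If the process never stopped, the $A_n$ would converge uniformly to a function $(I+\Delta)A$ with $\|\Delta\|_\infty<r$, whose Toeplitz operator is invertible. Then $\|T(A_n)^{-1}\|$ would be bounded, and so would $Q(A_n)$ by Proposition 2.2. Hence the process stops at some $n$.

Lemma 5.1 applies to $A_n$ with $\rho=\rho_n$ and $L=16^{n+1}Q$. It gives
$$16^nQ\le CN^3\,4^n(4n+5)^2\,r^{-2}\log^2 2Q .$$
Since $4^{-n}(4n+5)^2\le25$, the bound follows. □

### 5.2. The lower bound

We use Burkholder's inequality in the following form [20]. Let $F$ and $G$ be continuous Hilbert-space-valued martingales with $G_0=0$, and let the difference of quadratic variations $\langle F\rangle-\langle G\rangle$ be nondecreasing. Then
$$\mathsf P\big(\sup_t|G_t|\ge\lambda\big)\le2\lambda^{-1}\sup_t\mathsf E|F_t|.\tag{5.6}$$

*Proof of the lower bound in (5.1).* Let $\sigma>\Gamma(A)$. Write $U=BU_+$ with $B=A_-$, and take $X,W$ from Lemma 3.1. Put $g=U_+X$ and $f=g-B^{-1}W$. Then $g=Pf\ne0$ and
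$$|Bf|\le\sigma|Bg|\quad\text{on }\mathbb T.\tag{5.7}$$
Extend $f$ and $g$ harmonically to $\mathbb D$. Then $g$ is holomorphic, $f-g$ is antiholomorphic, and $f(0)=g(0)$.

*Step 1: stopping times.* Let $Z$ be planar Brownian motion from 0, stopped at the time $\tau$ when it reaches a point $\zeta\in\mathbb T$. For a row vector $\ell$ put $p_z(\ell)=\int|\ell f|\,d\omega_z$. This is a seminorm, and $p_z(\ell)=0$ implies $\ell g\equiv0$.

Set $\tau_0=0$ and $z_j=Z_{\tau_j}$. If $\tau_j<\tau$, let $\tau_{j+1}$ be the first later time at which
$$\max\{|\ell(g(Z)-g(z_j))|:\ p_{z_j}(\ell)\le1\}=4N^2,$$
or $\tau$ if there is no such time. All indices below are restricted to those with $\tau_j<\tau$. Let $\mathsf E_j,\mathsf P_j$ denote conditioning on the path up to $\tau_j$. Under $\mathsf P_j$ the point $\zeta$ has law $\omega_{z_j}$.

Take an Auerbach basis for $p_{z_j}$ modulo its null space. It has at most $N$ members. If $\tau_{j+1}<\tau$, then $|\ell(g(Z)-g(z_j))|$ reaches $4N$ for one of them. The quadratic variation of $\ell f(Z)$ is the sum of those of its holomorphic and antiholomorphic parts. So (5.6) applies and gives
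$$\mathsf P_j(\tau_{j+1}<\tau)\le N\cdot\frac2{4N}=\frac12.\tag{5.8}$$
In particular, there are almost surely finitely many stops.

*Step 2: a linear inequality.* Let $B_j=B(t_j)$, where $t_j$ is the first point of a fixed dense sequence in $\mathbb T$ for which
$$\mathsf E_j\,k\big(B(\zeta)B_j^{-1}\big)\le2Q.\tag{5.9}$$
Put $n_{ji}=\|B_jB_i^{-1}\|$ and $a_j=\mathsf E_j|B_jf(\zeta)|$. Note that $n_{ji}\le n_{jl}n_{li}$ and $a_0>0$.

Apply the stopping rule to the rows of $B_j$ and use Minkowski's inequality. This gives $|B_j(g(z_{j+1})-g(z_j))|\le4N^2a_j$. Also $|B_0g(0)|\le a_0$. Summing the increments of $g$ and using (5.7), we get
$$a_j\le5N^2\sigma\ \mathsf E_j\sum_i\|B_jB(\zeta)^{-1}\|\,\|B(\zeta)B_i^{-1}\|\,a_i .$$
The product of the two norms is at most $n_{ji}\,k(B(\zeta)B_l^{-1})$ for both $l=i$ and $l=j$. Take $l=\max(i,j)$ and apply (5.9) at time $\tau_l$. We obtain
$$a\le\varepsilon(\mathcal Ua+\mathcal Da),\qquad\varepsilon=10N^2Q\sigma,\tag{5.10}$$
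where the positive operators $\mathcal U,\mathcal D$ act on adapted sequences by
$$(\mathcal Ua)_j=\sum_{i\le j}n_{ji}a_i,\qquad(\mathcal Da)_j=\mathsf E_j\sum_{i\ge j}n_{ji}a_i .$$

*Step 3: a bound for $\mathcal D\mathcal U$.* We claim that
$$\mathsf E_j\sum_{i\ge j}n_{ji}n_{ij}\le K:=32Q^2.\tag{5.11}$$
Put $w=k(B(\zeta)B_j^{-1})$. Then $n_{ji}n_{ij}=k(B_iB_j^{-1})\le k(B(\zeta)B_i^{-1})\,w$. By (5.9) and Jensen's inequality, $\mathsf E_i\,k(B(\zeta)B_i^{-1})^{-1/2}\ge(2Q)^{-1/2}$. Hence
$$n_{ji}n_{ij}\le2Q\,(\mathsf E_i\sqrt w\,)^2\qquad(i\ge j).$$
By (5.8), each index is the last one with conditional probability at least $1/2$. Together with Doob's inequality this gives
$$\mathsf E_j\sum_{i\ge j}(\mathsf E_i\sqrt w\,)^2\le2\,\mathsf E_j\sup_{i\ge j}(\mathsf E_i\sqrt w\,)^2\le8\,\mathsf E_jw\le16Q .$$
This proves (5.11).

Now $(\mathcal D\mathcal Ua)_j=\mathsf E_j\sum_{l\ge j}\sum_{i\le l}n_{jl}n_{li}a_i$. For $i\le j$ use $n_{jl}n_{li}\le(n_{jl}n_{lj})n_{ji}$. For $i>j$ use $n_{jl}n_{li}\le n_{ji}(n_{il}n_{li})$. In both cases (5.11) bounds the sum over $l$, and so
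$$\mathcal D\mathcal Ua\le K(\mathcal Ua+\mathcal Da).\tag{5.12}$$

*Step 4: conclusion.* Put $b_n=(\mathcal D^na)_0$. By (5.11), the sequence $v_j=n_{j0}$ satisfies $\mathcal Dv\le Kv$. Since $a_j\le v_j\max_{\mathbb T}|B_0f|$, we have $b_n=O(K^n)$. So $S=\sum_n(2K)^{-n}b_n$ is finite and positive.

We have $(\mathcal Ua)_0=b_0$, and induction with (5.12) gives $(\mathcal D^n\mathcal Ua)_0\le\sum_{i\le n}K^{n-i+1}b_i$. Applying $\mathcal D^n$ to (5.10), we find
$$b_n\le\varepsilon\Big(b_{n+1}+\sum_{i\le n}K^{n-i+1}b_i\Big).$$
Multiply by $(2K)^{-n}$ and sum over $n$. This gives $S\le4K\varepsilon S$. Hence $1\le4K\varepsilon=1280N^2Q^3\sigma$. Letting $\sigma\downarrow\Gamma(A)$ completes the proof of Theorem 5.1. □

**Corollary 5.1.** *For canonical $A$, with $r=r(A)$ and $\Gamma=\Gamma(A)$,*
$$Q(A)\le C_N\,r^{-2}\log^2(2/r),\qquad\Gamma\le r\le C_N\,\Gamma^{1/6}\log(2/\Gamma).$$

*Proof.* The upper bound in (5.1) gives $r\le C_NQ^{-1/4}$. Hence $\log2Q\le C_N\log(2/r)\le C_N\log(2/\Gamma)$. Substitute this into (5.1). □

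**Remark 5.1.** Let $D$ be a diagonal factor with stable indices, $S$ a permutation matrix, and $D'=SDS^{-1}$. In [2] a factorization $A=A_-DA_+$ is called $S$-normalized if $G_-=D'^{-1}A_-D$ is a minus factor with $G_-(\infty)=S$.

Such a factorization exists if and only if $D'^{-1}A$ is canonical. Indeed, if $D'^{-1}A=G_-A_+$ with $G_-(\infty)=S$, then $D'G_-D^{-1}$ is a minus factor, because the indices differ by at most 1. Since $D'$ is unitary, the radius within which this normalized factorization persists is $r(D'^{-1}A)$. Theorem 5.1 bounds it on both sides.

### 5.3. An a priori estimate for the factors of a matrix polynomial

Let $p$ be an $N\times N$ matrix polynomial of degree $\nu$, invertible on $\mathbb T$, with all partial indices equal to $q$. Then $p=p_1p_2$, where $p_1=z^qp_-$ and $p_2=p_+$ are polynomials of degrees $q$ and $\nu-q$. Put
$$\beta(p)=\inf_{M\in GL_N(\mathbb C)}\|p_1M\|_\infty\|M^{-1}p_2\|_\infty,\qquad\theta=\left(\frac{\max_{\mathbb T}|\det p_1|}{\min_{\mathbb T}|\det p_1|}\right)^{1/N}.$$
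The number $\theta$ depends only on the scalar factorization of $\det p$.

**Theorem 5.2.** *For such $p$, with $r=r(p)$,*
$$\frac{\max\{\theta,\,1/r\}}{\|p^{-1}\|_\infty}\ \le\ \beta(p)\ \le\ C_N\min\{2^\nu,\ (\nu+1)^2\theta\}\,\frac{\log^2(2/r)}{r^2}\,\|p\|_\infty .$$

*Proof.* Let $B=p_1M$. Then $B^{-1}=M^{-1}p_2\,p^{-1}$. The product $\|B\|_\infty\|B^{-1}\|_\infty$ is at least $\theta$. It is also at least $\|p_-Pp_-^{-1}\|$, which is at least $1/r$ by Propositions 2.1 and 2.2. This gives the lower bound.

Put $F(s,t)=p_1(s)p_2(t)$. John's theorem, applied to the norm $v\mapsto\max_s|p_1(s)v|$, gives $\beta(p)\le\sqrt N\max_{\mathbb T^2}\|F\|$. Since $F(s,t)=p_1(s)p_1(t)^{-1}p(t)$,
$$\|F(s,t)\|\le\left|\frac{\det p_1(s)}{\det p_1(t)}\right|^{1/N}k\big(p_1(s)p_1(t)^{-1}\big)\,\|p\|_\infty .$$

Let $Q=Q(t^{-q}p)$. The mean of $\|F\|$ over $\mathbb T^2$ is at most $\theta Q\|p\|_\infty$. This bounds each of the at most $(\nu+1)^2$ coefficients of $F$.

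The geometric mean of $\|F\|$ is at most $Q\|p\|_\infty$, because the determinants cancel. By Mahler's inequality [15], the maximum on $\mathbb T^2$ of a scalar polynomial of bidegree $(q,\nu-q)$ is at most $2^\nu$ times its geometric mean. Applying this to $\langle Fv,v'\rangle$ with unit vectors $v,v'$ gives $\max\|F\|\le2^\nu Q\|p\|_\infty$. Corollary 5.1 finishes the proof. □

## 6. Computation and examples

For unitary $V$ we have $\gamma(V)^2=1-\|H\|^2$, where $H=(V_{-i-j-1})_{i,j\ge0}$ is the block Hankel matrix of Fourier coefficients. Discarding the coefficients $V_{-j}$ with $j>n$ leaves a finite matrix and changes $\|H\|$ by at most $\sum_{j>n}\|V_{-j}\|$. For a matrix polynomial this error decays exponentially.

Thus (4.1) requires one spectral factorization and one largest singular value, optimized over $a$ when $\varkappa=1$. The factors and the indices of $A$ are not needed.

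**Example 6.1.** Let $c,\sigma>0$ and $c^2+\sigma^2=1$. The function
$$A=\begin{pmatrix}ct&-\sigma\\ \sigma&c\bar t\end{pmatrix}=\begin{pmatrix}1&0\\-c\bar t/\sigma&1\end{pmatrix}\begin{pmatrix}ct&-\sigma\\1/\sigma&0\end{pmatrix}$$
is unitary with determinant 1, and $\|H\|=c$. So $r(A)=\sigma$. From the minus factor we get $Q(A)\ge2c^2/\sigma^2$. Letting $\sigma\to0$ shows that the exponent $1/2$ in (5.1) cannot be increased.

**Example 6.2.** Let $a(t)=t^{-n}(t-1/2)^n$. As in Proposition 2.2, a scalar minus factor $h$ satisfies
$$\tfrac12\|h\|_{L^2}\|h^{-1}\|_{L^2}\le\|hPh^{-1}\|\le\|h\|_\infty\|h^{-1}\|_\infty .$$
For $A=aI_2$ we have $r(A)=1$, while the Neumann bound without a scalar multiplier is $\gamma(U)=3^{-n+o(n)}$.

For $A=\mathrm{diag}(1,a)$, Theorem 4.1 gives $r(A)=3^{-n/2+o(n)}$. Here the oscillation of the scalar factor, which never affects the scalar index, puts the matrix exponentially close to a jump of its indices.

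**Example 6.3.** We construct a canonical 3×3 function with $r>\Gamma$. Let $S_1,S_2,S_3$ be the Pauli matrices, and put
$$\Phi=t\,\mathrm{diag}\big(I_2+\epsilon(tS_1+t^2S_2+t^3S_3),\ -2\big).$$
For small $\epsilon>0$ the equation
$$G-\Phi^*G^{-1}\Phi=\Phi+\Phi^*$$
has a smooth positive definite block-diagonal solution. Indeed, for $\epsilon=0$ each block has a positive scalar solution $g$. The linearization in the first block is multiplication by $1+g^{-2}$, so the implicit function theorem applies.

Write $G=X^*X=W^*W$, where $X$ is a plus factor and $tW$ is a minus factor. Then $Y=(W^*)^{-1}\Phi$ is a plus factor. With $\sigma=1/\sqrt2$, the equation shows that
$$U=\sigma(W+Y)X^{-1}$$
is unitary and that $X^*X-Y^*Y=\Phi+\Phi^*$.

The function $WX^{-1}$ is unitary, so $\|U-\sigma YX^{-1}\|_\infty=\sigma<1$. Hence $U$ has total index 0, and $\|Hx\|\le\sigma\|x\|$. Equality holds exactly when $WX^{-1}x\in H^2_-$, that is, when $x=Xv$ with $v\in\mathbb C^3$. Thus $\gamma(U)=\sigma$ and $U$ is canonical.

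Since $\operatorname{tr}\Phi=0$, we have $|UX-\sigma W|=\sigma|Y|=\sigma|X|$ pointwise. Write any $e^{i\varphi}$ as $\bar h/h$ with a plus factor $h$, and test $T(e^{i\varphi}U)$ on the columns of $hX$. This gives $\Gamma(U)=\sigma$.

Suppose that $r(U)=\sigma$. By (2.1) there are unit vectors $x_n\in H^2$ and $w_n\in H^2_-$ with $|Ux_n-w_n|\le(\sigma+1/n)|x_n|$ almost everywhere. Then $\|T(U)x_n\|\to\sigma$ and $Hx_n-w_n\to0$. Since $H$ is compact, along a subsequence $x_n\to Xv$ with $v\ne0$, and $Ux_n-w_n\to\sigma Yv$.

It follows that $|Yv|\le|Xv|$, that is, $\mathrm{Re}\,v^*\Phi v\ge0$ on $\mathbb T$. As $\Phi(0)=0$, this forces $v^*\Phi v\equiv0$. The coefficients of $t^2,t^3,t^4$ then give $v_1=v_2=0$, and that of $t$ gives $v_3=0$. This contradiction shows that $r(U)>\Gamma(U)$. Adding an identity block gives an example for every $N\ge3$.

## 7. Conclusion

For invertible Hölder 2×2 functions, the Neumann series test gives exactly the relative stability radius of the partial indices, once it is applied to the unitary part times a suitable scalar function. For any order and equal indices the same test is correct up to a fixed power, with constants independent of degree and smoothness. For matrix polynomials with equal indices, large factors have two sources beyond the degree and the conditioning of $p(t)$ itself: the scalar factorization of the determinant, and proximity to a jump of the indices.

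Two questions remain open. We do not know whether $r\le C_N\Gamma$ for canonical functions of order $N\ge3$. For $N\ge3$ and unequal stable indices we have bounded the radius of the normalized factorization, but not that of the indices alone.
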